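# A Short Analysis of Single-Loop (Natural) Actor-Critic with Compatible Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic (AC) and natural actor-critic (NAC) incur no critic approximation error when the critic uses the score of the policy as its feature. For single-loop algorithms run on one Markovian trajectory, Wang, Wang, Zhou and Zou (2024) proved two theorems. AC reaches an $\epsilon$-stationary point in $\widetilde O(\epsilon^{-2})$ samples, and NAC reaches an optimality gap of $\epsilon+O(\sqrt{\varepsilon_{\rm actor}})$ in $\widetilde O(\epsilon^{-3})$ samples. This paper derives both theorems from one inequality, which bounds the regret of the critic against an arbitrary Lipschitz function of the policy parameter. The proof is self-contained. It never analyzes the error of the average-reward estimate, uses no third derivatives, and needs no tracking-error bound for NAC. It also improves the NAC sample complexity to $\widetilde O(\epsilon^{-2})$, for the same algorithm under the same assumptions.

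## 1 Introduction

An actor-critic method improves a parameterized policy using a value estimate that is learned at the same time (Konda and Tsitsiklis, 2003). A critic with fixed features generally biases the policy gradient. Compatible features remove this bias (Sutton et al., 1999), and they make the ideal critic parameter equal to the natural gradient (Kakade, 2001; Peters and Schaal, 2008).

The price is that the features move with the policy. In a single loop, the features, the critic's target and the sampling law all change at every step. Wang et al. (2024) gave non-asymptotic bounds for this setting in their Theorems 1 (AC) and 2 (NAC). We give a much shorter proof of both.

### 1.1 Challenges and Contributions

**Table 1.** Bounds for Algorithm 1 after $T$ samples. Each NAC bound has an additional term $O(\sqrt{\varepsilon_{\rm actor}})$.

| Reference | AC: squared gradient | NAC: optimality gap |
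|---|---|---|
| Wang et al. (2024) | $T^{-1/2}\log^3T$ | $T^{-1/3}\log^3T$ |
| This paper, step sizes of their order | $T^{-1/2}\log^2T$ | $T^{-1/3}\log T$ |
| This paper, retuned step sizes | $T^{-1/2}\log^{3/2}T$ | $T^{-1/2}\log^{3/2}T$ |

The original proof has fifteen lemmas. For each algorithm it couples three recursions: one for the average-reward error, one for the tracking error and one for the gradient norm. For AC it also proves that the Hessian of the objective is Lipschitz, by differentiating the stationary distribution three times. For NAC it adds a case analysis over time windows of two lengths. Three observations remove most of this work.

1. **The average-reward estimate need not be accurate.** Compatible features have mean zero, so the estimate cancels from the mean critic update. It only has to be bounded and move slowly.

2. **The actor's step is bounded pathwise by the size of the critic.** This holds for AC as well as NAC. Lipschitz continuity of the critic's target therefore suffices, and the Hessian is not needed.

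3. **The critic can be compared with any point, not only its target.** This gives Proposition 2. For AC we compare it with the natural gradient. For NAC we compare it first with zero and then with the natural descent direction of the KL divergence to the optimal policy. The second choice controls exactly the signed error that enters the optimality gap, so no square root is lost.

### 1.2 Related Work

**Actor-critic analyses.** The closest work is Wang et al. (2024), and we know of no other proof of its theorems. With fixed features, single-loop bounds were obtained by Wu et al. (2020), Olshevsky and Gharesifard (2023), and Chen and Zhao (2023). Our AC proof ends with the small-gain step of the latter two papers, which Wang et al. also use. Observation 2 appears in the NAC analysis of Wang et al., but not in their AC analysis. We treat Markovian noise by freezing the policy, following Zou et al. (2019).

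**Natural actor-critic analyses.** The KL potential comes from Agarwal et al. (2021). Complexity $\widetilde O(\epsilon^{-2})$ is known for other algorithms. Ganesh et al. (2024) obtain it with nested loops and multi-level Monte Carlo, separating the bias of the update direction from its variance. Hamza and Chen (2026) obtain it in a single loop for tabular discounted problems with an off-policy critic. Kumar et al. (2024) suggested that studying the critic's bias could improve single-timescale AC from $\epsilon^{-3}$ to $\epsilon^{-2}$. Our signed-error bound is in that spirit.

**Online learning and momentum.** The pathwise half of Proposition 2 is the dynamic-regret calculation of Zinkevich (2003), with the norm of the iterate retained in the path-length term. Cutkosky et al. (2023) analyze optimizers by treating their increments as the decisions of an online learner. Our comparison with zero is the usual energy argument for the heavy-ball method of Polyak (1964).

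## 2 Preliminaries

**Markov decision processes.** The state space is $\mathcal S$, the action space $\mathcal A$ is finite, the transition kernel is $P$, and the reward $R$ takes values in $[0,R_{\max}]$. We write $x=(s,a)$, and $D[f]$ for the integral of $f$ against $D$. A policy $\pi$ with stationary state-action law $D_\pi=d_\pi\times\pi$ has average reward $J(\pi)=D_\pi[R]$. An optimal policy is denoted by $\pi^*$.

For policies $\pi_\omega$ with $\omega\in\mathbb R^d$, we abbreviate these objects to $D_\omega$, $d_\omega$ and $J(\omega)$. Let $P_\omega$ be the kernel of the state-action chain under $\pi_\omega$, and set

$$
Q_\omega=\sum_{n\ge0}\big(P_\omega^nR-J(\omega)\big),\qquad V_\omega(s)=\sum_a\pi_\omega(a|s)Q_\omega(s,a),\qquad A_\omega=Q_\omega-V_\omega .
$$

**Compatible function approximation.** The compatible feature is $\phi_\omega(s,a)=\nabla_\omega\log\pi_\omega(a|s)$, and the Fisher matrix is $F_\omega=D_\omega[\phi_\omega\phi_\omega^\top]$. Since $\sum_a\nabla\pi_\omega(a|s)=0$,

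$$
D_\omega[\phi_\omega\, b]=0\quad\text{for every bounded function $b$ of the state alone.}\tag{1}
$$

The policy gradient (rederived in Lemma 1) and the natural gradient are

$$
\nabla J(\omega)=D_\omega[\phi_\omega Q_\omega],\qquad \bar\theta_\omega=F_\omega^{-1}\nabla J(\omega).\tag{2}
$$

By (1) and the normal equations, $\bar\theta_\omega$ minimizes $D_\omega[(A_\omega-\phi_\omega^\top\theta)^2]$ over $\theta$.

## 3 Main Results

Let $\Pi$ be the Euclidean projection onto the ball $\mathbb B=\{\theta:\|\theta\|\le B\}$. A subscript $t$ on $\phi$, $F$, $\bar\theta$, $\nabla J$ or any other function of $\omega$ means evaluation at $\omega_t$.

**Algorithm 1** (Wang et al., 2024). Start from $\omega_0$, $\eta_0$, $\theta_0\in\mathbb B$ and $x_0$. For $t=0,\dots,T-1$, draw $s_{t+1}\sim P(\cdot|x_t)$ and $a_{t+1}\sim\pi_{\omega_t}(\cdot|s_{t+1})$, and set

$$
\begin{aligned}
\delta_t&=R(x_t)-\eta_t+\big(\phi_t(x_{t+1})-\phi_t(x_t)\big)^\top\theta_t,\qquad z_t=\sum_{j=\max(t-k,0)}^{t}\phi_j(x_j),\\
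\eta_{t+1}&=\eta_t+\gamma\big(R(x_t)-\eta_t\big),\qquad \theta_{t+1}=\Pi(\theta_t+\alpha\delta_tz_t),\\
\omega_{t+1}&=\begin{cases}\omega_t+\beta\,\phi_t(x_t)\phi_t(x_t)^\top\theta_t&\text{(AC)},\\ \omega_t+\beta\,\theta_t&\text{(NAC)}.\end{cases}
\end{aligned}
$$

With $\kappa=C_\phi^2$ for AC and $\kappa=1$ for NAC, Assumption 2 below gives

$$
\|\omega_{t+1}-\omega_t\|\le\kappa\beta\|\theta_t\|.\tag{3}
$$

Unless stated otherwise, $\omega$ ranges over a set $\mathcal W$ containing all iterates. The reader may take $\mathcal W=\mathbb R^d$. The following assumptions, both made by Wang et al., hold throughout.

**Assumption 1** (Ergodicity and nondegeneracy). There are $m,\lambda>0$ and $\rho\in(0,1)$ such that, for all $\omega$, $s$ and $n$,

$$
\|\mathbb P(s_n\in\cdot\mid s_0=s,\pi_\omega)-d_\omega\|_{TV}\le m\rho^n,\qquad F_\omega\succeq\lambda I .
$$

In particular, $\|P_\omega^nf-D_\omega[f]\|_\infty=O(\rho^n)\|f\|_\infty$ for bounded $f$.

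**Assumption 2** (Smoothness and boundedness). For all $\omega,\omega'\in\mathbb R^d$ and all $x=(s,a)$,

$$
\|\phi_\omega(x)\|\le C_\phi,\qquad \|\phi_\omega(x)-\phi_{\omega'}(x)\|\le L_\phi\|\omega-\omega'\|,
$$

$$
\|\pi_\omega(\cdot|s)-\pi_{\omega'}(\cdot|s)\|_{TV}\le C_\pi\|\omega-\omega'\|.
$$

For AC, Wang et al. also assume bounds on the second and third derivatives of $\pi_\omega$. We do not impose these.

The parameters satisfy $1\le k\le T$, $m\rho^k\le\beta\le\alpha\le1$ and $0\le\gamma\le1$. This includes their regime, in which $\gamma\ge\alpha\ge\beta\ge m\rho^k$ and $k=O(\log T)$. For explicit rates we take $k=\lceil\log T/(1-\rho)\rceil$, so that $\rho^k\le1/T$, and $T$ large. Define

$$
\overline{\mathbb E}\,Y_t=\frac1T\sum_{t=0}^{T-1}\mathbb E\,Y_t,\qquad \Delta=\frac1{\beta T}+k^3\alpha+k^2\gamma .
$$

Implied constants may depend on the constants in the assumptions, on $R_{\max}$ and $|\eta_0|$, and on positive upper and lower bounds for $B$. They never depend on $T,k,\alpha,\beta,\gamma$.

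### 3.1 Critic: $k$-step TD

Fix $\omega$, and let $(y_j)_{j\in\mathbb Z}$ be a stationary chain with kernel $P_\omega$. The mean $n$-step TD direction is

$$
h_n(\omega,\theta)=\mathbb E\Big[\phi_\omega(y_0)\Big(\sum_{j=0}^{n-1}\big(R(y_j)-\eta\big)+\phi_\omega(y_n)^\top\theta-\phi_\omega(y_0)^\top\theta\Big)\Big].
$$

By (1), it does not depend on the number $\eta$.

**Proposition 1.** $h_n(\omega,\theta)=\nabla J(\omega)-F_\omega\theta+O\big(\rho^n(1+\|\theta\|)\big)$, with a constant independent of $B$.

The next inequality is the only estimate on the critic that the theorems need.

**Proposition 2.** Let $v:\mathcal W\to\mathbb B$ be $L$-Lipschitz. For both AC and NAC,

$$
\overline{\mathbb E}\,\big\langle v_t-\theta_t,\ \nabla J_t-F_t\theta_t\big\rangle\le\frac{\kappa L\beta}{\alpha}\,\overline{\mathbb E}\,\|\theta_t\|^2+O(\Delta),\tag{4}
$$

where the implied constant may also depend on $L$.

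### 3.2 Non-asymptotic Bound for AC

The $k$-step TD fixed point $\theta_\omega^*$ is the root of the affine map $h_k(\omega,\cdot)$. By Proposition 1, the linear part of this map is $-F_\omega+O(\rho^k)$. For large $k$ the root is therefore unique and bounded uniformly in $\omega$ and $k$. Like Wang et al., we take $B$ large enough that $\theta^*_\omega\in\mathbb B$ for all $\omega$. Proposition 1 then gives

$$
\|\theta_\omega^*-\bar\theta_\omega\|=O(\rho^k)=O(\beta).\tag{5}
$$

**Theorem 1.** The AC iterates satisfy

$$
\overline{\mathbb E}\,\|\nabla J_t\|^2\le C_\phi^4\,\overline{\mathbb E}\,\|\theta_t-\theta_t^*\|^2+O\Big(\frac1{\beta T}+k^2\beta\Big).\tag{6}
$$

Moreover, there is a constant $c_0>0$ such that, whenever $\beta\le c_0\alpha$,

$$
\overline{\mathbb E}\,\|\nabla J_t\|^2+\overline{\mathbb E}\,\|\theta_t-\theta_t^*\|^2=O(\Delta).\tag{7}
$$

The right side of (7) is $O(T^{-1/2}\log^2T)$ for $\gamma=O(T^{-1/2})$ and $\alpha,\beta=\Theta(T^{-1/2}\log^{-2}T)$. It is $O(T^{-1/2}\log^{3/2}T)$ for $\alpha,\beta,\gamma=\Theta(T^{-1/2}\log^{-3/2}T)$.

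This contains both assertions of Theorem 1 of Wang et al. Their rate also requires $\beta/\alpha$ to lie below a problem-dependent constant, which is fixed in their Appendix B.4.

### 3.3 Non-asymptotic Bound for NAC

The expressive power of the policy class is measured by

$$
\varepsilon_{\rm actor}=\sup_\omega\min_\theta D_\omega\big[(A_\omega-\phi_\omega^\top\theta)^2\big].
$$

We use the same exploration condition as Wang et al.

**Assumption 3.** There is $C_\infty<\infty$ such that $D_{\pi^*}\le C_\infty D_\omega$ for all $\omega$.

**Theorem 2.** Under Assumption 3, for any fixed radius $B>0$, the NAC iterates satisfy

$$
\min_{t<T}\mathbb E\big[J(\pi^*)-J(\omega_t)\big]\le\overline{\mathbb E}\,\big[J(\pi^*)-J(\omega_t)\big]\le\sqrt{C_\infty\varepsilon_{\rm actor}}+O(\Delta).\tag{8}
$$

If $k=O(\log T)$, the term $O(\Delta)$ may be replaced by

$$
O\Big(\frac1{\beta T}+\sqrt{\alpha\log^3T}+\frac{\gamma\sqrt{\log T}}{\sqrt\alpha}\Big).\tag{9}
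$$

We have $\Delta=O(T^{-1/3}\log T)$ for $\gamma=O(T^{-2/3}\log T)$ and $\alpha,\beta=\Theta(T^{-2/3}\log^{-1}T)$. We have $\Delta=O(T^{-1/2}\log^{3/2}T)$ for $\alpha=\beta=\gamma=T^{-1/2}\log^{-3/2}T$.

**Remark.** The general bound in Theorem 2 of Wang et al. is a sum of nonnegative terms, three of which dominate the terms of (9). Theorem 2 therefore implies that bound throughout its range of step sizes, as well as the tuned rate.

*Proof sketch (the full proof is in Appendix C).* Let $u(\omega)=D_{\pi^*}[\phi_\omega]$.

**Step 1 (Error decomposition).** Up to approximation error, the gap is $\langle u_t,\theta_t\rangle+\langle u_t,\bar\theta_t-\theta_t\rangle$.

**Step 2 (Telescoping).** The averages of $\langle u_t,\theta_t\rangle$ and $\langle\nabla J_t,\theta_t\rangle$ are at most $O(\Delta)$, because $u$ and $\nabla J$ are gradients.

**Step 3 (Size of the critic).** Taking $v=0$ in (4) gives $\overline{\mathbb E}\|\theta_t\|^2=O(\Delta)$.

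**Step 4 (Signed critic error).** Taking $v$ proportional to $F^{-1}u$ in (4) bounds the average of $\langle u_t,\bar\theta_t-\theta_t\rangle$ by $O(\Delta)$.

## 4 Conclusion

One regret inequality for the compatible critic proves both theorems of Wang et al. (2024). It removes two smoothness hypotheses for AC and lowers the NAC sample complexity to $\widetilde O(\epsilon^{-2})$. As in that work, the guarantees concern the average or best iterate and rely on uniform ergodicity and a nondegenerate Fisher matrix. We have not optimized the dependence on problem constants.

# Appendix

## A Supporting Lemmas and Proofs for Propositions 1 and 2

### A.1 Supporting Lemmas

Both lemmas are standard. The first rests on the perturbation identity of Schweitzer (1968), and the second is the frozen-policy argument of Zou et al. (2019).

**Lemma 1.**

(a) Every policy $\pi$ with stationary law $D_\pi$ satisfies $J(\pi)-J(\omega)=D_\pi[A_\omega]$.

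(b) With $\nabla J$ given by (2), the maps $\nabla J$, $F$, $F^{-1}$ and $\bar\theta$ are bounded and Lipschitz in $\omega$, and

$$
J(\omega')=J(\omega)+\langle\nabla J(\omega),\omega'-\omega\rangle+O(\|\omega'-\omega\|^2).\tag{10}
$$

*Proof.* (a) Integrate the Bellman equation $Q_\omega(x)=R(x)-J(\omega)+\int V_\omega\,dP(\cdot|x)$ against $D_\pi$. By stationarity, the last term becomes $D_\pi[V_\omega]$.

(b) Let $Z_\omega f=\sum_{n\ge0}(P_\omega^nf-D_\omega[f])$. In the supremum norm, this operator has norm $O(1)$. It annihilates constants, maps $R$ to $Q_\omega$, and satisfies

$$
(I-P_\omega)Z_\omega f=Z_\omega(I-P_\omega)f=f-D_\omega[f].
$$

Integrating against $D_{\omega'}$, which is invariant under $P_{\omega'}$, gives

$$
D_{\omega'}[f]-D_\omega[f]=D_{\omega'}\big[(P_{\omega'}-P_\omega)Z_\omega f\big].
$$

Applying $Z_{\omega'}$ to $(I-P_{\omega'})(Q_{\omega'}-Q_\omega)=(P_{\omega'}-P_\omega)Q_\omega+J(\omega)-J(\omega')$ gives

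$$
Q_{\omega'}-Q_\omega=Z_{\omega'}(P_{\omega'}-P_\omega)Q_\omega+\text{constant}.
$$

Put $\xi=\omega'-\omega$. Assumption 2 gives $\|P_{\omega'}-P_\omega\|=O(\|\xi\|)$. Hence $D_\omega$ is Lipschitz in total variation, and $Q_\omega$ is Lipschitz up to additive constants. By (1), such constants do not affect $D_\omega[\phi_\omega Q_\omega]$. So this vector and $F_\omega$ are bounded and Lipschitz. The same follows for $F^{-1}$ and $\bar\theta$, since $F_{\omega'}^{-1}-F_\omega^{-1}=F_{\omega'}^{-1}(F_\omega-F_{\omega'})F_\omega^{-1}$.

Finally, part (a) gives

$$
J(\omega')-J(\omega)=\mathbb E_{s\sim d_{\omega'}}\sum_a\big(\pi_{\omega'}(a|s)-\pi_\omega(a|s)\big)Q_\omega(s,a).
$$

By Assumption 2, $\nabla\pi_\omega=\pi_\omega\phi_\omega$ is Lipschitz in $\omega$, with norms summed over $a$. The inner sum is thus $\langle\xi,\sum_a\pi_\omega\phi_\omega Q_\omega\rangle+O(\|\xi\|^2)$. Replacing $d_{\omega'}$ by $d_\omega$ costs another $O(\|\xi\|^2)$. This proves (10), and with it the gradient formula in (2). ∎

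Let $\mathcal F_t=\sigma(x_0,\dots,x_t)$. The iterates $\omega_t,\theta_t,\eta_t$ are $\mathcal F_t$-measurable, and $x_{t+1}$ has conditional law $P_{\omega_t}(x_t,\cdot)$. The estimate $\eta_t$ is bounded, being a convex combination of $\eta_0$ and rewards. Hence, on every sample path,

$$
|\delta_t|=O(1),\qquad\|z_t\|=O(k),\qquad\|\theta_{t+1}-\theta_t\|=O(k\alpha).\tag{11}
$$

**Lemma 2.** Let $t\ge2k$ and $\tau=t-2k$.

(a) For $\tau\le j\le t$, on every sample path,

$$
\|\omega_j-\omega_\tau\|=O(k\beta),\qquad\|\theta_j-\theta_\tau\|=O(k^2\alpha),\qquad|\eta_j-\eta_\tau|=O(k\gamma).
$$

(b) Given $\mathcal F_\tau$, the law of $(x_{t-k},\dots,x_{t+1})$ is within $O(k^2\beta)$ in total variation of the law of $(y_{-k},\dots,y_1)$, where $y$ is a stationary $P_{\omega_\tau}$-chain.

*Proof.* For (a), add up at most $2k$ increments.

For (b), start a $P_{\omega_\tau}$-chain from $x_\tau$ at time $\tau$. While it agrees with the true trajectory, give both the same next state and couple their actions maximally. By (a) and Assumption 2, they separate with probability $O(k\beta)$ per step. They therefore separate by time $t+1$ with probability $O(k^2\beta)$. At time $t-k=\tau+k$, the law of the new chain is within $O(\rho^k)=O(\beta)$ of $D_{\omega_\tau}$. The Markov property extends this bound to the whole window. ∎

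### A.2 Proofs for Propositions 1 and 2

*Proof of Proposition 1.* Choose $\eta=J(\omega)$ and condition on $y_0$:

$$
h_n(\omega,\theta)=D_\omega\Big[\phi_\omega\sum_{j<n}\big(P_\omega^jR-J(\omega)\big)\Big]+D_\omega\big[\phi_\omega(P_\omega^n\phi_\omega)^\top\big]\theta-F_\omega\theta .
$$

The sum equals $Q_\omega+O(\rho^n)$. Also $P_\omega^n\phi_\omega=O(\rho^n)$, because $D_\omega[\phi_\omega]=0$. Now use (2). ∎

*Proof of Proposition 2.*

**Step 1 (Pathwise regret).** Since $v_t\in\mathbb B$, we have $\|\theta_{t+1}-v_t\|^2\le\|\theta_t+\alpha\delta_tz_t-v_t\|^2$. With $\Psi_t=\|\theta_t\|^2-2\langle\theta_t,v_t\rangle$, this rearranges to

$$
2\alpha\langle v_t-\theta_t,\delta_tz_t\rangle\le\Psi_t-\Psi_{t+1}+2\langle\theta_{t+1},v_t-v_{t+1}\rangle+\alpha^2\|\delta_tz_t\|^2 .
$$

By (3) and (11),

$$
\langle\theta_{t+1},v_t-v_{t+1}\rangle\le\big(\|\theta_t\|+O(k\alpha)\big)\,\kappa L\beta\|\theta_t\|.
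$$

Sum over $t$, divide by $2\alpha T$ and take expectations. Since $|\Psi_t|\le3B^2$ and $\beta\le\alpha$,

$$
\overline{\mathbb E}\,\langle v_t-\theta_t,\delta_tz_t\rangle\le\frac{\kappa L\beta}\alpha\,\overline{\mathbb E}\,\|\theta_t\|^2+O\Big(\frac1{\alpha T}+k^2\alpha\Big).\tag{12}
$$

**Step 2 (Averaging).** Let $t\ge2k$ and $\tau=t-2k$. In $\langle v_t-\theta_t,\delta_tz_t\rangle$, keep the samples and replace all parameters $\omega_j,\theta_t,\eta_t$ by their values at time $\tau$. By Lemma 2(a):

- the factors $v_t-\theta_t$ and $\delta_t$ are $O(1)$ and change by $O(k^2\alpha+k\gamma)$;
- the factor $z_t$ is $O(k)$ and changes by $O(k^2\beta)$.

So the product changes by $O(k^3\alpha+k^2\gamma)$.

Given $\mathcal F_\tau$, the new expression is a function of $(x_{t-k},\dots,x_{t+1})$ bounded by $O(k)$. By Lemma 2(b), replacing this window by the stationary one changes its conditional mean by $O(k^3\beta)$.

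Write $\delta(y,y')=R(y)-\eta_\tau+(\phi_\tau(y')-\phi_\tau(y))^\top\theta_\tau$. With $\mathcal F_\tau$ held fixed, shift the $j$-th summand by $j$ time steps and telescope:

$$
\mathbb E\sum_{j=0}^k\phi_\tau(y_{-j})\,\delta(y_0,y_1)=\mathbb E\Big[\phi_\tau(y_0)\sum_{j=0}^k\delta(y_j,y_{j+1})\Big]=h_{k+1}(\omega_\tau,\theta_\tau).
$$

By Proposition 1, this equals $\nabla J_\tau-F_\tau\theta_\tau+O(\beta)$. By Lemmas 1(b) and 2(a), changing the index from $\tau$ back to $t$ in $\langle v_\tau-\theta_\tau,\nabla J_\tau-F_\tau\theta_\tau\rangle$ costs $O(k^2\alpha)$. Altogether,

$$
\mathbb E\langle v_t-\theta_t,\delta_tz_t\rangle=\mathbb E\langle v_t-\theta_t,\nabla J_t-F_t\theta_t\rangle+O(k^3\alpha+k^2\gamma).
$$

For $t<2k$ both inner products are $O(k)$, so these rounds contribute $O(k^2/T)$ to the average. Since $k\le T$,

$$
\frac{k^2}T\le\sqrt{\frac{k^3}T}\le\frac1{\alpha T}+k^3\alpha\le\Delta .
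$$

Substituting into (12) proves (4). ∎

## B AC Sample Complexity Analysis

*Proof of Theorem 1.* Put $\mathcal G=\overline{\mathbb E}\|\nabla J_t\|^2$ and $\mathcal E=\overline{\mathbb E}\|\theta_t-\bar\theta_t\|^2$. By (5), $\mathcal E$ differs from $\overline{\mathbb E}\|\theta_t-\theta_t^*\|^2$ by $O(\beta)$. It therefore suffices to prove (6) and (7) with $\mathcal E$ in place of the latter.

**Step 1 (Gradient norm).** Let $M_t=\phi_t(x_t)\phi_t(x_t)^\top$. Summing (10) along the iterates and using $0\le J\le R_{\max}$ gives

$$
\overline{\mathbb E}\,\langle\nabla J_t,M_t\theta_t\rangle\le\frac{R_{\max}}{\beta T}+O(\beta).
$$

The function $\langle\nabla J(\omega),\phi_\omega(x)\phi_\omega(x)^\top\bar\theta_\omega\rangle$ is bounded and Lipschitz in $\omega$, uniformly in $x$. Its $D_\omega$-mean is $\|\nabla J(\omega)\|^2$. For $t\ge2k$, evaluate it at $(\omega_t,x_t)$, replace $\omega_t$ by $\omega_{t-2k}$, apply Lemma 2(b), and restore $\omega_t$. The total error is $O(k^2\beta)$. Including the first $2k$ rounds,

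$$
\overline{\mathbb E}\,\langle\nabla J_t,M_t\bar\theta_t\rangle=\mathcal G+O(k^2\beta+k/T).
$$

On every sample path,

$$
\langle\nabla J_t,M_t(\bar\theta_t-\theta_t)\rangle\le\tfrac12\|\nabla J_t\|^2+\tfrac12C_\phi^4\|\theta_t-\bar\theta_t\|^2 .
$$

Combine the three displays and use $k/T\le k/\sqrt T\le1/(\beta T)+k^2\beta$. This gives

$$
\mathcal G\le C_\phi^4\,\mathcal E+O\Big(\frac1{\beta T}+k^2\beta\Big),\tag{13}
$$

which proves (6).

**Step 2 (Tracking error).** Let $L>0$ be a Lipschitz constant of $\bar\theta$, and take $v(\omega)=\Pi\bar\theta_\omega$. This map is $L$-Lipschitz. Since $\theta_\omega^*\in\mathbb B$, (5) gives $\|v(\omega)-\bar\theta_\omega\|=O(\beta)$.

Because $\nabla J_t-F_t\theta_t=F_t(\bar\theta_t-\theta_t)$, the left side of (4) is at least $\lambda\mathcal E-O(\beta)$. Also $\overline{\mathbb E}\|\theta_t\|^2\le2\mathcal E+2\mathcal G/\lambda^2$. Thus (4) and (13) give

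$$
\lambda\mathcal E\le\frac\beta\alpha\cdot2C_\phi^2L\Big(1+\frac{C_\phi^4}{\lambda^2}\Big)\mathcal E+O(\Delta).
$$

Set $c_0=\lambda\big/\big(4C_\phi^2L(1+C_\phi^4/\lambda^2)\big)$. If $\beta\le c_0\alpha$, the first term on the right is at most $\lambda\mathcal E/2$. Hence $\mathcal E=O(\Delta)$, and (13) gives $\mathcal G=O(\Delta)$. The stated rates follow by substitution. ∎

## C NAC Sample Complexity Analysis

*Proof of Theorem 2.* Define

$$
u(\omega)=D_{\pi^*}[\phi_\omega],\qquad K(\omega)=D_{\pi^*}\Big[\log\frac{\pi^*}{\pi_\omega}\Big].
$$

Then $\nabla K=-u$, $\|u\|\le C_\phi$, and $u$ is $L_\phi$-Lipschitz. The chain rule for relative entropy and Assumption 3 give $0\le K(\omega)\le{\rm KL}(D_{\pi^*}\|D_\omega)\le\log C_\infty$.

**Step 1 (Error decomposition).** By Lemma 1(a), the Cauchy–Schwarz inequality, Assumption 3 and the minimizing property of $\bar\theta_t$,

$$
J(\pi^*)-J(\omega_t)=\langle u_t,\bar\theta_t\rangle+D_{\pi^*}\big[A_t-\phi_t^\top\bar\theta_t\big]\le\langle u_t,\bar\theta_t\rangle+\sqrt{C_\infty\varepsilon_{\rm actor}}.\tag{14}
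$$

**Step 2 (Telescoping).** Since $\omega_{t+1}-\omega_t=\beta\theta_t$, equation (10) and the smoothness of $K$ give

$$
J(\omega_{t+1})-J(\omega_t)=\beta\langle\nabla J_t,\theta_t\rangle+O(\beta^2),\qquad K(\omega_t)-K(\omega_{t+1})=\beta\langle u_t,\theta_t\rangle+O(\beta^2).
$$

Both $J$ and $K$ are bounded, so summing over $t$ yields

$$
\overline{\mathbb E}\,\langle\nabla J_t,\theta_t\rangle=O(\Delta),\qquad\overline{\mathbb E}\,\langle u_t,\theta_t\rangle=O(\Delta).\tag{15}
$$

**Step 3 (Size of the critic).** Take $v=0$ and $L=0$ in (4). By (15),

$$
\lambda\,\overline{\mathbb E}\,\|\theta_t\|^2\le\overline{\mathbb E}\,\theta_t^\top F_t\theta_t\le\overline{\mathbb E}\,\langle\nabla J_t,\theta_t\rangle+O(\Delta)=O(\Delta).
$$

Since $\beta\le\alpha$, the right side of (4) is now $O(\Delta)$ for every $v$ with Lipschitz constant $O(1)$.

**Step 4 (Signed critic error).** Take $v(\omega)=cF_\omega^{-1}u(\omega)$ with $c=B\lambda/C_\phi$. This map takes values in $\mathbb B$, and its Lipschitz constant is $O(1)$ by Lemma 1(b). Since $F_t$ is symmetric,

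$$
\langle v_t-\theta_t,\nabla J_t-F_t\theta_t\rangle=c\,\langle u_t,\bar\theta_t-\theta_t\rangle-\langle\nabla J_t,\theta_t\rangle+\theta_t^\top F_t\theta_t .
$$

The last term is nonnegative. So (4), Step 3 and (15) give

$$
c\,\overline{\mathbb E}\,\langle u_t,\bar\theta_t\rangle\le c\,\overline{\mathbb E}\,\langle u_t,\theta_t\rangle+\overline{\mathbb E}\,\langle\nabla J_t,\theta_t\rangle+O(\Delta)=O(\Delta).
$$

Averaging (14) now proves (8).

It remains to check (9). If $k^3\alpha\le1$, then $k^3\alpha\le\sqrt{k^3\alpha}$ and $k^2\gamma\le\gamma\sqrt{k/\alpha}$, so (9) follows from (8). If $k^3\alpha>1$, the gap is at most $R_{\max}\le R_{\max}\sqrt{k^3\alpha}$, and (9) holds again. The stated rates follow by substitution. ∎
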